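# Pinned Zones: The Limits of Hole-Free Local Search in Planar Graph Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Political districts are usually required to be contiguous, and often to have no holes. The geo-graph of King, Jacobson, Sewell, and Tam Cho quickly decides whether moving one unit between zones preserves both properties. This paper asks which plans such moves can reach, on maps with a 2-connected adjacency graph and with no population constraint. When holes are allowed, every plan is known to be reachable in polynomially many moves. When holes are forbidden, this remains true for at most three zones, and for maps in which no more than three regions meet at any point apart from one four-corner point. It can fail with four zones and two four-corner points. Arbitrarily large square grids have hole-free plans with 25 zones that admit no move at all. When the number of zones may grow, reachability on square grids is PSPACE-complete, and the shortest route between two plans on $n$ cells can have length $2^{\Theta(n)}$. A slightly stricter hole constraint, equally cheap to test, restores polynomial reachability among the plans that satisfy it.

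*Subject classifications:* graphs/theory: reconfiguration of plane partitions; government/elections: political districting; analysis of algorithms: computational complexity.

## 1. Introduction

A districting plan groups small geographic *units*, such as census blocks, into contiguous *zones*. There are far too many plans to enumerate, so designers often use local search, which repeatedly moves one unit into a neighboring zone. Such a move is called a *flip*. The method depends on two things: each flip must be cheap to test for feasibility, and feasible flips must be able to lead to the plans that the designer wants.

King et al. (2012) addressed the first requirement with the geo-graph. Their Theorem 3 tests whether a flip keeps all zones contiguous and free of holes, in time that depends only on the number of zones and on the surroundings of the unit. Their Theorem 4 builds a hole-free starting plan in which all zones but one are single units, and they suggest randomizing it with feasible flips. They do not ask which plans can then be reached. With contiguity alone the answer is favorable: on any 2-connected graph with $n$ units, any two plans with $m$ zones are $O(mn)$ flips apart (Akitaya et al. 2023).

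This paper shows that no such guarantee can be added to the hole-free geo-graph method. The cause is a feature particular to the model. Zones are connected only through shared boundary *segments*, but a group of zones escapes being a hole through a shared boundary *point*. The unit that supplies this point can be impossible to move, and two zones can hold each other in place in this way. The consequences, all for 2-connected maps without population constraints, are as follows.

- Flips connect all hole-free plans if there are at most three zones, or if no more than three regions meet at any point apart from one four-corner point. Four zones and two four-corner points suffice for a counterexample.
- For no fixed $k$ is connectivity restored by moves of $k$ units that leave each zone at least one of its units.
- On some maps, with a suitable number of zones, every starting plan reaches only an exponentially small fraction of the hole-free plans.
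- Arbitrarily large square grids have 25-zone plans with no feasible flip. With an unrestricted number of zones, reachability on square grids is PSPACE-complete, and finite distances can be $2^{\Theta(n)}$.

These limits belong to the solution space, so no faster feasibility test or better acceptance rule can remove them. The paper also gives a remedy. If point contacts between units no longer count as an escape from a hole, then the remaining plans are connected by polynomially many flips.

Section 2 reviews related work, and §3 fixes terminology. Section 4 relates the model to districting practice. Section 5 identifies units that can and cannot be moved, and §6 states the theorems. Section 7 displays a grid plan with no feasible flip, and §8 concludes. All proofs appear in the companion that follows §8.

## 2. Background

Later work on geo-graphs has concentrated on testing a single flip. King et al. (2015) give faster contiguity and hole algorithms, and Ludden et al. (2023) treat three-dimensional zones with spherical surfaces.

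The closest work on reachability is that of Akitaya et al. (2023), who allow holes. Besides the $O(mn)$ bound for 2-connected graphs, they prove PSPACE-completeness and exponential distances for planar graphs with cut vertices. Their reduction starts from the nondeterministic constraint logic of Hearn and Demaine (2005) and holds zones in place with vertices of degree one, which can never change zones. The present paper borrows two of their ideas: shrinking zones toward a canonical plan, and simulating constraint logic with zones that have immovable ends. By their own theorem, contiguity alone cannot immobilize a zone on a square grid. Here the hole constraint must supply the immovable ends, and the simulation must run without ever enclosing a cell.

Other known obstructions rely on population balance. Tucker-Foltz (2023) and Emre et al. (2026) build balanced plans with long, intertwined districts that recombination moves cannot change. The plan in §7 resembles theirs in shape, but it is rigid with no restriction on zone sizes. On the positive side, Cannon (2024) proves that recombination connects nearly balanced plans with three simply connected districts in a large triangle of the triangular lattice. Bose et al. (2009) prove connectivity for pixel interchanges between a connected foreground and a connected background.

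## 3. Flip Graph Definitions and Terminology

As in King et al. (2012), a *map* divides a disc into $n$ units, each bounded by a simple closed curve. The plane graph $G=(V,E)$ has a vertex for each unit and an edge for each boundary segment shared by two units. "Adjacent," "neighbor," and "connected" refer to $G$ unless another graph is named. The map is *2-connected* if $n\ge 3$ and $G-v$ is connected for every $v$. The notation $Z+v$ and $Z-v$ adds and removes one unit.

Let $v_0$ denote the exterior. A *region* is a unit or the exterior, and $R(v)$ is the set of other regions that share at least a point with $v$. The graph $G^+$ on $V+v_0$ joins each $v$ to all of $R(v)$. The members of $R(v_0)$ are the *boundary units*; they are the vertices of the outer face of $G$. A *junction* is a point shared by four or more regions. It is a *four-corner point* if it is shared by exactly four.

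A *plan* is a partition of $V$ into nonempty connected zones. Zones are unlabeled, and a zone with one unit is a *singleton*. A zone has a *hole* if a cycle of its units encloses a unit of another zone. Two results of King et al. (2012) are used.

**Fact 1** (their Lemma 8). *A zone $Z$ has no hole if and only if $G^+-Z$ is connected. In particular, a hole-free plan with $m\ge2$ zones has boundary units in at least two zones.*

**Fact 2** (their Corollary 1). *Let $v$ belong to zone $Z$ of a hole-free plan. Then $Z-v$ is connected if and only if the neighbors of $v$ in $Z$ lie in one component of $G[R(v)\cap Z]$.*

**Definition 1.** A *flip* moves one unit to another zone so that both zones remain nonempty and connected. The graph $\mathcal F_m(G)$ has the hole-free plans with $m$ zones as its vertices, and joins two plans when they differ by a flip. A hole-free plan is *elementary* if at most one of its zones is not a singleton.

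The edges of $\mathcal F_m(G)$ are the transitions accepted by Theorem 3 of King et al. (2012), and the starting plans from their Theorem 4 are elementary. Throughout, $2\le m\le n$.

**Definition 2.** A zone $Z$ is *strict* if every component of $G-Z$ contains a boundary unit, and *nonseparating* if $G-Z$ is connected. A plan is strict if all its zones are strict.

By Fact 1, a strict zone has no hole. A zone that has no hole but is not strict nearly surrounds some other zones, which touch the rest of the map only at isolated points. In a 2-connected map, singletons are both strict and nonseparating.

## 4. Relevance to Practical Political Districting

The obstructions below require junctions. These occur naturally, since a street intersection can create a four-corner point between census blocks. The results are nonetheless worst-case statements, and they do not measure how often the obstructions arise in census data.

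Population balance does not remove the obstructions. A balance constraint only deletes plans and flips, and any given plan is exactly balanced for some choice of positive unit populations. The positive results, in contrast, permit unbalanced intermediate plans.

Requiring strict plans takes only a small change to a geo-graph implementation. In the auxiliary graph of zones, two zones are joined only when they share a boundary segment, and a zone is joined to the exterior when it contains a boundary unit. A flip can make only the receiving zone nonstrict, so one search of this graph suffices. Fact 2 still tests contiguity. A flip of $v$ is therefore tested in $O(m^2+|R(v)|)$ time, as in King et al. (2012).

## 5. Identifying Movable and Pinned Units

A flip needs a unit that its zone can spare and a second zone that can accept it. The first need is met by the following form of the shrinking lemma of Akitaya et al. (2023).

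**Lemma 1.** *Let $G$ be 2-connected, let $A\ne V$ be connected, let $x\in A$, and let $D$ be a component of $G[A-x]$. Then some $v\in D$ has a neighbor outside $A$ and leaves $A-v$ connected.*

With holes allowed, any neighboring zone could accept $v$. With holes forbidden, the receiver must be chosen so that it cuts nothing off.

**Lemma 2.** *Let $G$ be 2-connected, and let $V-v$ be partitioned into connected sets, one of which is $U$. If $v$ has a neighbor outside $U$, then some part $Z\ne U$ is adjacent to $v$, and all neighbors of $v$ outside $Z$ lie in the component of $G-Z-v$ that contains $U$. In particular, if $Z$ is nonseparating, so is $Z+v$.*

Together these lemmas shrink a zone without harming the well-behaved zones around it.

**Lemma 3.** *Let $A$ be a zone of a plan on a 2-connected map. Let $r\in A$, with $r$ a boundary unit if $A$ contains one. Then $|A|-1$ flips reduce $A$ to $\{r\}$ in such a way that strict zones stay strict, nonseparating zones stay nonseparating, and $A$ acquires no hole if it had none.*

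Once every zone is nonseparating, the plan can be brought to a canonical form. Keeping two boundary units in different zones will ensure that no zone takes the whole outer boundary along the way.

**Lemma 4.** *Let $s$ and $t$ be adjacent in a 2-connected graph. Call a plan good if its zones are nonseparating and $s$ and $t$ lie in different zones. Any two good plans with $m$ zones are joined by $O(m^2n^2)$ flips through good plans.*

Lemma 3 promises nothing about a receiver that is not strict, and this is where search can fail.

**Definition 3.** A unit $v$ of zone $A$ is *pinned* if all its neighbors outside $A$ lie in one zone $Z$, and $Z+v$ has a hole.

**Figure 1.** Six units inserted into the border between units $x$ and $y$. Cells with the same letter form one unit.

```
y y y y y y y
y y y y c f y
y e e a f f y
x e e b f f x
x e d x x x x
x x x x x x x
```

In Figure 1, suppose that $a,e,x$ lie in a zone $A$, that $b,f,y$ lie in a zone $B$, and that $c$ and $d$ are singletons. The neighbors of $a$ are $e,b,f,y$, and $R(c)=\{a,f,y\}$. Hence $a$ is pinned, and symmetrically so is $b$. Each zone holds the tip of the other.

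Pinned tips can hold an entire framework in place while a few cells remain free. This is enough to simulate constraint logic.

**Definition 4.** A *constraint graph* has OR vertices of degree two or three, and AND vertices of degree three with one distinguished incident edge. An orientation is *legal* if every OR vertex has an incoming edge and every AND vertex has either its distinguished edge or both other edges incoming. A *step* reverses one edge and preserves legality. A loop is never distinguished, counts once as incoming, and has its direction ignored.

**Fact 3** (Hearn and Demaine 2005, Lemmas 7 and 8 and Theorem 9). *Deciding whether steps join two legal orientations of a planar constraint graph is PSPACE-complete. Moreover, each crossing in a drawing of a constraint graph can be replaced by a fixed planar gadget. The new graph can simulate every sequence of steps of the old one, and in each of its legal orientations at most one of the two end pieces of a crossed edge points to its original endpoint.*

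**Lemma 5.** *There is a constant $C$ with the following property. Let a constraint graph be drawn without crossings along the lines of a $t\times t$ grid, and let $N\ge Ct$. Then each legal orientation $\omega$ has a hole-free plan $P_\omega$ of the $N\times N$ grid, computable in polynomial time, and all these plans have the same number of zones. Flips through hole-free plans join $P_\omega$ to $P_{\omega'}$ if and only if steps join $\omega$ to $\omega'$, and at least as many flips as steps are needed.*

## 6. Main Results

The first theorem shows that one nonstrict zone is never enough to trap local search.

**Theorem 1.** *On a 2-connected map, any two hole-free plans with $m$ zones, each having at most one nonstrict zone, are joined in $\mathcal F_m(G)$ by $O(m^2n^2)$ flips. If both plans are strict, all intermediate plans can be chosen strict.*

The second assertion justifies the remedy in §4. The first places all elementary plans in one component, and it gives two conditions under which that component is the whole space.

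**Corollary 1.** *On a 2-connected map, $\mathcal F_m(G)$ is connected with diameter $O(m^2n^2)$ if either*

- *$m\le3$, or*
- *the map has no junction other than at most one four-corner point.*

A single example shows that both conditions are sharp. It arises from an arbitrarily small change to a map.

**Theorem 2.** *Let $x$ and $y$ be adjacent units of a 2-connected map, neither of them a boundary unit. Inserting Figure 1 into their border creates two four-corner points and no other junction. The new map is 2-connected, and some component of its graph $\mathcal F_4$ contains no elementary plan. The same holds for every $m\ge4$ with $m+2$ inserted units.*

One might respond by enlarging the neighborhood. A *$k$-move* reassigns up to $k$ units simultaneously, anywhere in the map, provided that each zone keeps at least one of its units. Only the outcome of the move must be a hole-free plan.

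**Theorem 3.** *For every $k$, there is a 2-connected map with $O(k)$ units and a hole-free plan with four zones from which no sequence of $k$-moves reaches an elementary plan.*

One might also hope that unreachable plans are rare, so that randomizing the starting plan loses little. This can fail from every starting plan.

**Theorem 4.** *There are a constant $\delta>0$ and arbitrarily large 2-connected maps, with $|R(v)|$ bounded over all units and at most four regions at any point, that have the following property. For some $m$ depending on the map, every component of $\mathcal F_m(G)$ contains at most a fraction $2^{-\delta n}$ of its plans.*

These three theorems use specially shaped units. The last two use only the square grid, the example with which King et al. (2012) illustrate scale invariance.

**Theorem 5.** *For every $N\ge16$ divisible by four, the $N\times N$ grid has a plan that is an isolated vertex of $\mathcal F_{25}$.*

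**Theorem 6.** *Consider square grids with $n$ cells and any number of zones.*

A. *Deciding whether two hole-free plans are joined by flips through hole-free plans is PSPACE-complete.*

B. *The largest finite distance between two hole-free plans is $2^{\Theta(n)}$.*

On the same grids, each flip is easy to test, and allowing holes brings every distance down to $O(mn)$. By Theorem 1, requiring strict plans also makes distances polynomial. The intractable constraint thus lies between two tractable ones.

## 7. Numerical Example

Figure 2 shows the plan of Theorem 5 for $N=16$. Cells are written as (column, row), with $(0,0)$ at the lower left. Zones $A$ and $B$ are induced paths whose ends are printed in lowercase. Each of the 23 dots is a singleton.

**Figure 2.** A hole-free plan with 25 zones and no feasible flip.

```
15  A A A A A A A A A A A A A A A A
14  A B B B B B B B B B B B B B B A
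13  A B A A A . A A A A A A A A B A
12  A B A . A A A B B B B B B A B A
11  A B A A b B . B A A A A B A B A
10  A B . A A B B B A . . A B A B A
 9  A B . . A A A A A . . A B A B A
 8  A B B B B B B B B B A A B A B A
 7  A A A A A A A A A B A B B A B A
 6  B B B B B B B B A B A B . A B A
 5  B A A A . . . B A B a B B A B A
 4  B A . A A A A B A B B . B A B A
 3  B A A b B . A B A . B B B A B A
 2  B . A a B B A B A A A A A A B A
 1  B B B B . B A B B B B B B B B A
 0  . . . B B B A A A A A A A A A A
```

No zone contains a cycle, so the plan is hole-free. A singleton cannot give up its cell, and a path cannot give up an interior cell. Only the four path ends remain, and each has its three outside neighbors in the other path. Table 1 shows that moving any of them closes a ring of eight cells around a singleton.

**Table 1.** The four pinned cells of Figure 2.

| Cell | Zone | Only possible receiver | Singleton enclosed |
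|---|---|---|---|
| (3, 2) | $A$ | $B$ | (4, 1) |
| (10, 5) | $A$ | $B$ | (11, 4) |
| (3, 3) | $B$ | $A$ | (2, 4) |
| (4, 11) | $B$ | $A$ | (3, 12) |

Flips are reversible, so this plan can be neither left nor entered. If it is the optimum, as it would be for an objective that rewards similarity to it, then hole-free local search misses it from every other starting plan.

## 8. Conclusion

The geo-graph makes a hole constraint cheap to check, but the constraint changes what local search can find. On 2-connected maps, all hole-free plans are mutually reachable with three zones, or when the only junction is a single four-corner point, and neither bound can be raised. On square grids with many zones, reachability is PSPACE-complete. A designer who accepts the strict form of the constraint keeps the speed of the geo-graph and obtains a connected solution space, at least before population bounds are imposed.

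Two questions remain open. The smallest number of zones that can disconnect a square grid lies between 4 and 25. In addition, Theorem 6 uses a number of zones that grows with the grid, so it does not settle the complexity of reachability for fixed $m\ge4$.

## Companion: Proofs

### Proof of Lemma 1

Among all pairs $(x',D')$ in which $x'\in A$ and $D'\subseteq D$ is a component of $G[A-x']$, choose one with $D'$ smallest. Since $G-x'$ is connected and $A\ne V$, some $v\in D'$ has a neighbor outside $D'+x'$. That neighbor lies outside $A$. The set $A-D'$ is connected and contains $x'$. A component of $G[A-v]$ that missed $x'$ would therefore lie in $D'-v$, contradicting minimality. ∎

### Proof of Lemma 2

For each part $Z\ne U$ adjacent to $v$, let $K_Z$ be the component of $G-Z-v$ containing $U$. Choose $Z$ with $K_Z$ largest. Suppose that $v$ has a neighbor outside $K_Z\cup Z$, and let $Z'$ be its part. Since $Z'$ is connected and avoids $Z+v$, it is disjoint from $K_Z$. Since $G-v$ is connected, $K_Z$ is adjacent to $Z$. Hence $K_{Z'}\supseteq K_Z\cup Z$, a contradiction.

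If $G-Z$ is connected, every component of $G-Z-v$ contains a neighbor of $v$, so $K_Z$ is the only component. ∎

### Proof of Lemma 3

While $A\ne\{r\}$, take $v\in A-r$ from Lemma 1 with $x=r$. Apply Lemma 2 with $U=A-v$ and the other zones as the other parts, and flip $v$ to the resulting zone $Z$.

The components of $G-Z-v$ are those of $G-Z$, except that the one containing $r$ loses $v$. If $v$ is a boundary unit, so is $r$. Thus $Z$ stays strict or nonseparating if it was. The complement of $A$ only gains a vertex adjacent to it, so $A$ keeps each of the three properties that it had, by Fact 1 in the case of holes. The other zones do not change. ∎

### Proof of Lemma 4

*Case 1: $G-s-t$ is connected.* Order the vertices as $u_1=s,u_2=t,u_3,\dots,u_n$ so that every prefix and every suffix is connected. Lemma 1, applied to the current suffix, supplies each next vertex. The *canonical plan* consists of $\{u_1\},\dots,\{u_{m-1}\}$ and the remaining suffix. It is good. It suffices to reach it from any good plan.

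Proceed in stages $i=1,\dots,m-1$. At the start of stage $i$, the vertices $u_1,\dots,u_{i-1}$ are singletons, so $u_1,\dots,u_i$ lie in distinct zones $A_1,\dots,A_i$. Let $W\neq\varnothing$ be the union of the other zones. Unless all of $A_1,\dots,A_i$ are singletons, $W$ is a proper subset of the connected set $\{u_{i+1},\dots,u_n\}$. Then, for some $j\le i$, a vertex $x\in A_j-u_j$ is adjacent to $W$. Perform the following round.

1. While $A_j-x$ is disconnected, apply Lemma 1 to a component that misses $u_j$. Flip the resulting vertex $v$ to the zone given by Lemma 2 with $U=A_j-v$.
2. Now $U=(A_1\cup\dots\cup A_i)-x$ is connected, because the prefix $\{u_1,\dots,u_i\}$ is. Apply Lemma 2 to $x$, with the zones in $W$ as the other parts, and flip $x$ to the resulting zone.

Each flip keeps the receiver nonseparating by Lemma 2. It keeps the sender nonseparating because the sender's complement gains a vertex adjacent to it. Neither $s$ nor $t$ ever moves. A round uses at most $n$ flips and enlarges $W$. Hence $A_1,\dots,A_i$ become singletons within $n^2$ flips, and the canonical plan is reached within $mn^2$ flips.

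*Case 2: $G-s-t$ has components $Q_1,\dots,Q_k$ with $k\ge2$.* Each graph $G_l=G[Q_l+s+t]$ is 2-connected and falls under Case 1. If $s$ and $t$ lie in different zones, every other zone lies in a single $Q_l$. Such a plan is good exactly when its restriction to every $G_l$ is good. Let $m_l$ count the zones contained in $Q_l$. Since Case 1 never moves $s$ or $t$, it joins any two good plans with the same counts in $O(mn^2)$ flips.

It remains to lower $m_g$ and raise $m_h$ by one, where $g\ne h$, $m_g\ge1$, and $m_h<|Q_h|$. Take the good plan with $m+1$ zones in which $m_h$ is raised by one and every restriction is canonical. In this plan $\{s\}$ is a zone. For $l\in\{g,h\}$, apply Lemma 2 in $G_l$ with $v=s$ and $U=\{t\}$. This gives a zone $Z_l\subseteq Q_l$, adjacent to $s$, such that $Z_l+s$ is nonseparating in $G_l$ and hence in $G$.

Merging $s$ into $Z_h$ gives a good plan with the old counts. Merging it into $Z_g$ gives one with the new counts. These two plans differ by a flip of $s$. At most $m$ such changes are needed. ∎

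### Proof of Lemma 5

*Layout.* Magnify the drawing by a large constant, keeping it away from the edge of the grid. The patterns of Figure 3 may be rotated or reflected.

**Figure 3.** Gates and anchor. Cells marked o, p, q, and r are *mobile*, and p, q, and r are *doors*. Dots are singletons.

```
(a) three-door gate
. . . . . . W Z W . . . . . .
W W W W W W W Z W W W W W W W
o o o o o o q Z r o o o o o o
W W W Z Z Z Z p Z Z Z Z W W W
. . W Z W W W o W W W Z W . .
. . W Z W . W o W . W Z W . .

(b) two-door gate       (c) anchor
. . W o W . . .         Z Z Z . Z Z Z Z Z Z
. . W o W W W W         Z . Z Z Z . K K K Z
W W W q Z Z Z Z         Z Z k K K K K . K Z
Z Z Z Z p W W W         . Z Z . . Z z K K Z
W W W W o W . .         . . Z . Z Z k K . Z
. . . W o W . .         . . Z . Z . Z Z Z Z
                        . . Z . Z Z Z . . .
```

Each edge becomes a *corridor*, an induced path of mobile cells that has a door at each end and widely spaced bends. The vertices are replaced as follows.

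- An AND vertex becomes a three-door gate, with $p$ on its distinguished edge.
- An OR vertex of degree two becomes a two-door gate.
- An OR vertex of degree three becomes a *tee*, made of three straight paths of mobile cells from a common center. Each path ends at the door $p$ of a two-door gate. The doors $q$ of these gates end the three corridors.

Corridors and tees, doors included, are the *rooms*. They are the components of the set of mobile cells. A corridor has *capacity* one, and a tee has capacity two. All other cells are *fixed*.

In each gate, the cells Z form two or three pairwise nonadjacent *arms* of one *gate zone*. The cell of an arm next to $p$ is its *hinge*. Each side of a room is lined by a *wall*, a path W that runs from one gate to the next and forms its own zone. At the outer corner of each bend, the wall receives a stub that extends one of its two sides.

Extend the free ends of all arms, walls, and stubs by a bounded amount until they are far apart. Keep the extensions induced and away from the rooms, and keep the arms of each gate nonadjacent. Finish each free end with an anchor, entered at the bottom of its third column. In an anchor, Z continues the entering zone and ends at z, while K is a new zone, an induced path with both ends marked k. Each of these three ends has all its outside neighbors in the other path, and would close a ring around a diagonally neighboring dot. All three are therefore pinned.

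Gate zones, walls, and the paths K are called *frames*. Every other fixed cell is a singleton, and no such singleton is adjacent to a mobile cell.

*The plans.* A set of doors *satisfies* a two-door gate if it contains $p$ or $q$. It satisfies a three-door gate if it contains $p$ or both $q$ and $r$. Given $\omega$, select the door at the head of each corridor, using a fixed direction for each loop. At each tee, designate one incoming edge, and select the doors $p$ belonging to the other two edges. This selection satisfies every gate, and the number of doors selected in each room equals its capacity.

The plan $P_\omega$ gives each selected door to its gate zone and makes every other mobile cell a singleton, called a *token*. All zones are connected, and their number does not depend on $\omega$. Any cycle in a zone lies among the hinges and doors of one gate. These occupy only two rows of the pattern, so the plan is hole-free.

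*Steps can be simulated.* Let $c_0,\dots,c_j$ be a path in a room from a selected door to an unselected one. Suppose that all gates are satisfied without $c_0$. Flip $c_0$ to the token at $c_1$, then $c_1$ to the token at $c_2$, and so on. Finally flip $c_j$ to its gate zone. No token ever has more than two cells, so all these plans are hole-free. The effect is to select $c_j$ in place of $c_0$.

In a tee, this operation changes the designation from one incoming edge to another. In a corridor, it reverses the edge. It applies to any legal step, provided that the head, if it is a tee, first designates a different incoming edge. Hence steps from $\omega$ to $\omega'$ yield flips from $P_\omega$ to $P_{\omega'}$.

*Fixed cells never move.* Consider flips through hole-free plans from $P_\omega$, and suppose that no fixed cell has yet moved. Each token is then nonempty and inside its original room, which gives the following bound.

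(i) The number of cells of a room owned by frames is at most its capacity.

A gate zone must connect its arms through mobile cells. At a two-door gate, only $p$ and $q$ touch the arms. At a three-door gate, all adjoining rooms are corridors, so by (i) each connection is a single cell touching two arms. The only such cells are $p,q,r$. This gives the second property.

(ii) The doors owned by their gate zones satisfy every gate.

Suppose that the next flip moves a fixed cell $u$. It is neither a singleton nor a pinned end, so it is some other cell of a frame $Z$. The set $R(u)$ is a ring of eight cells. By Fact 2, it suffices to find two neighbors of $u$ in $Z$ such that each of the two arcs between them contains a cell outside $Z$. By (i), an arc has this property if it contains a fixed cell of another zone, two cells of one corridor, or three cells of one tee.

- *The cell $u$ is a hinge.* Take the next cell of its arm and an adjacent owned door, which exists by (ii). Starting from the arm cell, each arc begins with a wall cell, with one exception. At a horizontal arm in Figure 3(a), the upper route begins with a corridor cell followed by the door of that corridor, and $Z$ cannot own both.
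- *The cell $u$ is the outer corner of a bend.* Take the first cell of the stub and either other neighbor in $Z$. Both arcs begin with singletons.
- *The cell $u$ is any other corner.* Take its two fixed neighbors in $Z$. The short arc is a fixed cell of another zone. The long arc contains such a cell or three cells of one room.
- *The cell $u$ lies on a straight stretch.* Take its two fixed neighbors in $Z$. Each arc has three cells. It contains a fixed cell of another zone or consists of three cells of one room, except beside the outer corner of a bend, where it contains two cells of one corridor.

In every case $Z-u$ is disconnected, a contradiction. Thus (i) and (ii) hold throughout.

*Flips yield steps.* At each time, direct each edge toward the end whose door was most recently owned by its gate zone. By (i), this is well defined. By (ii), the condition at each AND vertex and each OR vertex of degree two holds. At a tee, (i) leaves some door $p$ not owned by its gate, so that gate owns $q$ and its edge is incoming. The orientation is therefore legal. Each flip reverses at most one edge, and the plan $P_{\omega'}$ yields $\omega'$. ∎

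### Proof of Theorem 1

Let $s$ and $t$ be consecutive vertices of the outer face of $G$. In each of the two plans, use Lemma 3 to shrink the nonstrict zone, if there is one, to a singleton. The plan stays hole-free and ends strict. Next shrink each other zone in turn. A zone is nonseparating when it becomes a singleton, and it stays so afterward. Finally, shrink the zone containing $s$ to $\{s\}$.

These $O(mn)$ flips produce a good plan, and they preserve strictness once it holds. Lemma 4 joins the two good plans. Every good plan is strict, because the complement of each zone is connected and contains $s$ or $t$. ∎

### Proof of Corollary 1

It suffices to show that a hole-free plan has at most one nonstrict zone.

Let $m\le3$. By Fact 1, at most one zone has no boundary unit. If $Z$ is nonstrict, such a zone exists and is a whole component of $G-Z$. Then $Z$ is the only zone adjacent to it, which determines $Z$.

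For the second case, let $G_0$ be $G$ with $v_0$ joined to all boundary units. A zone $Z$ is strict exactly when $G_0-Z$ is connected. With no junction, $G^+=G_0$, so every zone is strict by Fact 1.

Otherwise, let $w_1,w_2,w_3,w_4$ surround the four-corner point in cyclic order. Then $G^+$ is $G_0$ together with the edges $w_1w_3$ and $w_2w_4$. If $Z$ is nonstrict, one of these edges, say $w_1w_3$, joins different components of $G_0-Z$. It follows that $w_2,w_4\in Z$, and that $w_1$ and $w_3$ do not share a zone. By the same reasoning, a second nonstrict zone would have to contain both $w_1$ and $w_3$, which is impossible. ∎

### Proof of Theorem 2

The new junctions are the points shared by $\{a,f,c,y\}$ and by $\{b,e,d,x\}$. Adding $e,f,a,b,c,d$ in this order attaches each unit to at least two earlier ones, so the map remains 2-connected.

By Menger's theorem, the original graph has disjoint paths from $x$ and $y$ to boundary units. Extend them to a partition into two connected zones $A\ni x$ and $B\ni y$. Add $a,e$ to $A$, add $b,f$ to $B$, and make $c,d$ singletons. The graph $G^+-A$ is connected, because each of $c,d,v_0$ touches $B$. The same holds for $G^+-B$, so the plan is hole-free.

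Now consider any hole-free four-zone plan that assigns these eight units in this way. By Fact 1, both $A$ and $B$ contain boundary units. Hence $x$ separates $\{a,e\}$ from another unit of $A$, and $e$ separates $a$ from $x$. The unit $a$ is pinned, and $d$ is a singleton. The same holds for $y,f,b,c$. No flip moves any of the eight units, so $A$ and $B$ never become singletons.

For $m>4$, cut $c$ into $m-3$ strips, each bordering both $y$ and $f$, and make each a singleton. The argument is unchanged.

Finally, an elementary plan exists for every $m$. Make a boundary unit a singleton, and split further singletons from the remaining zone by Lemma 1. The singletons form a connected set, so the plan is strict. Thus $\mathcal F_m$ is disconnected. ∎

### Proof of Theorem 3

Take triangles $afy$ and $bex$. Put a vertex $c$ inside the first, joined to $f$ and $y$. Put a vertex $d$ inside the second, joined to $e$ and $x$. Enclose both triangles in a triangle $sto$. Add four *long paths*, each with $k+1$ interior vertices, joining $a$ to $e$, $b$ to $f$, $x$ to $s$, and $y$ to $t$. This is a 2-connected plane graph. It is the graph of a map, obtained by joining $v_0$ to $s,t,o$ and taking the dual.

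Let $A$ be the path $a\cdots e\,x\cdots s$, and let $B$ be the path $b\cdots f\,y\cdots t$. Add $o$ to either one, and make $c,d$ singletons. No zone contains a cycle. It suffices to show that a $k$-move from either of these two plans can change only the zone of $o$.

Each long path has an interior vertex that is not reassigned; mark one on each. The singleton zones keep $c$ and $d$, and the marked vertices separate them from $s,t,o$. By Fact 1, both $A$ and $B$ must therefore meet the outer triangle after the move.

A path in $A$ from the mark between $a$ and $e$ to the outer triangle avoids the two marks of $B$. It must pass through $e$, $x$, and the whole long path from $x$ to $s$. Symmetrically, $B$ contains $f$, $y$, and the whole long path from $y$ to $t$. Hence $c$ and $d$ are still singletons.

If $a$ were in $B$, the triangle $afy$ would enclose $c$. So $a\in A$, and connectivity forces the whole long path from $a$ to $e$ into $A$. The same argument applies to $b$. ∎

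### Proof of Theorem 4

Take an $N\times N$ grid, which has $\mu=2N(N-1)$ shared sides. Insert two copies of Figure 1 into each shared side, giving $n=N^2+12\mu$ units.

The twelve units inserted between $x$ and $y$ touch no other region, and a path through them from $x$ to $y$ can be replaced by the edge $xy$. By Fact 1, the conditions for a hole-free plan therefore split into independent parts. The grid units must form a hole-free plan $P$ of the grid, and each side must meet a condition on its own fourteen units.

If $x$ and $y$ share a zone, that condition puts all twelve inserted units in it. Otherwise the side is *cut*, and the condition has a constant number $\lambda$ of solutions. Here $\lambda\ge4$, since one may start with twelve singletons and independently merge either copy of $c$ with $y$. If $\beta(P)$ counts the cut sides, then the number of hole-free plans, with any number of zones, is

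$$T=\sum_P\lambda^{\beta(P)}\ \ge\ \lambda^{\mu}.$$

Call a cut side *locked* if, in both copies, $a$ and $e$ are with $x$, $b$ and $f$ are with $y$, and $c$ and $d$ are singletons. This is one of the $\lambda$ solutions. In it, $x$ separates the two copies of $\{a,e\}$, and $y$ separates the two copies of $\{b,f\}$. As in the proof of Theorem 2, none of the fourteen units can move. Since flips are reversible, the set of locked sides is constant on each component.

A component therefore has at most $\sum_P(\lambda-1)^{\beta(P)}$ plans. There are at most $2^\mu$ plans $P$, so the terms with $\beta(P)\le\mu/4$ contribute at most $2^\mu\lambda^{\mu/4}\le\lambda^{-\mu/4}T$. The other terms contribute at most $(1-1/\lambda)^{\mu/4}T$. Some value of $m$ accounts for at least $T/n$ plans, and $\mu=\Theta(n)$. This gives the bound for large $N$. ∎

### Proof of Theorem 5

Section 7 verifies the case $N=16$. Call the cells in columns 0–7 and rows 0–6 the *block*, and let $L$ be the rest of the grid. In Figure 2, each path passes from the block to $L$ exactly once, with $A$ entering at $(8,0)$ and $B$ at $(8,1)$. Apart from $(8,1)$, every cell of $L$ that shares a side with the block or the exterior lies in $A$.

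Given a plan of side $N$ with these properties, put $M=N+3$. Keep the block in place and translate $L$ by $(2,2)$. The remaining cells of the grid of side $N+4$ are covered exactly by two paths, listed by their corners:

$$
\begin{aligned}
A:\ &(8,0),\,(M,0),\,(M,M),\,(0,M),\,(0,7),\,(8,7),\,(8,2),\,(9,2);\\
B:\ &(8,1),\,(M-1,1),\,(M-1,M-1),\,(1,M-1),\,(1,8),\,(9,8),\,(9,3).
\end{aligned}
$$

The new piece of $A$ is adjacent to old cells of $A$ only at $(7,0)$ and $(10,2)$. The new piece of $B$ is adjacent to old cells of $B$ only at $(7,1)$ and $(10,3)$. Both zones are thus still induced paths, and the stated properties hold again.

Each path end, together with its neighbors and its ring from Table 1, lies wholly in the block or wholly in $L$. All four ends therefore remain pinned, and there are still 23 singletons. Induction completes the proof. ∎

### Proof of Theorem 6

*Part A.* A nondeterministic search needs to store only one plan, so the problem is in PSPACE by Savitch's theorem. A planar graph of maximum degree three can be drawn along the lines of a grid of polynomial size in polynomial time. Hardness then follows from Fact 3 and Lemma 5.

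*Part B.* A plan is determined by its cut sides, so there are at most $4^n$ plans. This gives the upper bound.

For the lower bound, consider counters $h_1,\dots,h_k\in\{0,\dots,4\}$, changed one at a time by $\pm1$, subject for $i\ge2$ to

$$h_i\in\{0,4\}\Rightarrow h_{i-1}=0,\qquad h_i=2\Rightarrow h_{i-1}=4.$$

The state $(0,\dots,0,4)$ is reachable from $(0,\dots,0)$. Raise $h_k$ to 1, recursively bring $h_{k-1}$ to 4, raise $h_k$ to 3, undo the recursion, and raise $h_k$ to 4. Conversely, each passage of $h_i$ between 0 and 4 forces two such passages of $h_{i-1}$. At least $2^{k-1}$ changes are therefore needed.

Let the variable $x_{i,j}$ mean that $h_i\ge j$, for $1\le j\le4$. The allowed states are the solutions of the clauses $x_{i,j}\vee\neg x_{i,j+1}$ for $j\le3$, together with, for $i\ge2$,

$$x_{i,1}\vee\neg x_{i-1,1},\qquad \neg x_{i,4}\vee\neg x_{i-1,1},\qquad \neg x_{i,2}\vee x_{i,3}\vee x_{i-1,4}.$$

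Encode this formula in the manner of Hearn and Demaine (2005). Each clause is an OR vertex. Each variable is an edge whose ends represent its two literals, with the head representing the true one. Each end leads to the clauses containing its literal through a tree of AND vertices, whose distinguished edges face the variable. A literal used once attaches directly to its clause, and an unused literal attaches to an OR vertex with a loop.

In a legal orientation, an edge can point into a clause only if its literal is true. Steps therefore change the assignment one variable at a time, through solutions. Conversely, represent a solution by directing the trees of true literals toward the clauses and the other trees away from them. To change one variable between two solutions, reverse the tree of its old literal starting from the leaves, reverse the variable edge, and reverse the other tree starting from the root. Every clause keeps an incoming edge from another variable. The two counter states thus give orientations at finite distance at least $2^{k-1}$.

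This graph consists of $k$ blocks of bounded size, with edges only within a block or between consecutive blocks. Draw it in a strip of bounded width and length $O(k)$, and replace its $O(k)$ crossings using Fact 3. The distance remains finite. It also remains at least $2^{k-1}$, because directing each crossed edge toward the endpoint that its pieces most recently pointed to recovers a legal sequence in the original graph.

Folding the strip gives a planar drawing in a grid of side $O(\sqrt k)$. Lemma 5, with $k=\Theta(n)$, now gives two plans at finite distance $2^{\Omega(n)}$. ∎

## References

Akitaya HA, Jones MD, Korman M, Korten O, Meierfrankenfeld C, Munje MJ, Souvaine DL, Thramann M, Tóth CD (2023) Reconfiguration of connected graph partitions. *J. Graph Theory* 102(1):35–66. arXiv:1902.10765.

Bose P, Dujmović V, Hurtado F, Morin P (2009) Connectivity-preserving transformations of binary images. *Comput. Vision Image Understanding* 113.

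Cannon S (2024) Irreducibility of recombination Markov chains in the triangular lattice. *Discrete Appl. Math.* 347.

Emre M, Jerison DC, Veomett E (2026) Connectivity of districting metagraphs. arXiv:2606.10152.

Hearn RA, Demaine ED (2005) PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theoret. Comput. Sci.* 343(1–2):72–96. Statement numbers follow arXiv:cs/0205005.

King DM, Jacobson SH, Sewell EC (2015) Efficient geo-graph contiguity and hole algorithms for geographic zoning and dynamic plane graph partitioning. *Math. Programming* 149:425–457.

King DM, Jacobson SH, Sewell EC, Tam Cho WK (2012) Geo-graphs: An efficient model for enforcing contiguity and hole constraints in planar graph partitioning. *Oper. Res.* 60(5):1213–1228.

Ludden IG, King DM, Jacobson SH (2023) 3D geo-graphs: Efficient flip verification for the spherical zoning problem. *Discrete Appl. Math.* 338.

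Tucker-Foltz J (2023) Locked polyomino tilings. arXiv:2307.15996.
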